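\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cN{\mathcal{N}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Kakutani dichotomy for conditional McKean-Vlasov jump diffusions with rough common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the conditional law of a McKean-Vlasov jump diffusion, given a common Brownian noise, has a density. The individual noise consists of jumps that do not depend on the position. Their exponent is comparable, at high frequencies, to a function $\Psi$ with scaling indices in $(0,2)$. The coefficient of the common noise is H\"older continuous and uniformly compressible, with amplitude $a_k$ at frequency $2^k$.

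Under a mild regularity condition on the bounded drift and a moment condition on the initial law, every probability solution of the stochastic Fokker-Planck equation obeys the following dichotomy, almost surely at each positive time. If $\sum_k4^ka_k^2/\Psi(2^k)<\infty$, it has a square integrable density. Otherwise it is purely singular.

We then obtain the following results:
\begin{itemize}
\item With $\alpha$-stable jumps, a single common Brownian motion and $\beta\le1-\alpha/2$, an open dense set of $C^\beta$ coefficients gives conditional laws of less than full packing dimension.
\item On the line, with Lipschitz drift and a noise coefficient whose small increments are comparable to $|x-y|^\beta$, $1/2\le\beta<1$, the conditional law of a strong solution is absolutely continuous, singular continuous or purely atomic, according as $\alpha+2\beta$ is greater than, equal to or less than $2$.
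\item In the rough Kraichnan model, any positive compressibility concentrates transported mass on a set of less than full packing dimension.
\end{itemize}
\end{abstract}

\textbf{Keywords:} Conditional McKean-Vlasov equation; common noise; stochastic Fokker-Planck equation; singular measure; Hellinger integral; Kraichnan model.

\section{Introduction}
When many particles move in one random environment, the population is described by the conditional law $\mu_t$ of a typical particle given that environment, the common noise. Agram \& \O ksendal \cite{AO1} showed that for McKean-Vlasov jump diffusions $\mu_t$ solves a stochastic Fokker-Planck equation. In their Section 5 they \emph{assume} that $\mu_t$ has a Lebesgue density, and they obtain an SPDE for the density and an HJB equation on a space of densities. The same hypothesis turns the Donsker delta measure of \cite{AO2} into a function. It is a natural hypothesis, because each particle has jumps of its own, and these spread mass. We find out when it is true, and we describe the law when it is false.

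For Lipschitz coefficients, Kurtz \& Xiong \cite{KX} proved that a square integrable initial density persists. Davie, Germ \& Gy\"ongy \cite{DGG} extended this to $L^p$ and to partially observed jump diffusions. Rough common noise has been studied mainly in the theory of stochastic flows. Harris \cite{H} found that it can make points on the line coalesce. For the Kraichnan model, Gaw\c{e}dzki \& Vergassola \cite{GV} and Le Jan \& Raimond \cite{LR} showed that particles coalesce when the compressibility is strong and split when it is weak. Drivas, Galeati \& Pappalettera \cite{DGP} study the splitting regime and prove that a Dirac mass at once acquires an $L^2$ density when the noise is divergence free. In a different model, a Brownian particle in a static log-correlated potential, singular quenched laws were obtained by Armstrong, Bou-Rabee \& Kuusi \cite{ABK}.

The nearest precedent for our singularity theorem is due to Mueller \& Tribe \cite{MT}. They treat the heat equation with a multiplicative noise of covariance $|x-y|^{-2}$, and use its exact scale invariance to turn extinction at large times into singularity at a fixed time.

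Here there is no scale invariance, and the coefficients may depend on $\mu_t$ and on a control. The contributions are the following; the precise assumptions are in Section 2.2.
\begin{itemize}
\item We give an exact criterion (Theorem \ref{main}). Let the common noise be H\"older continuous and uniformly compressible, with amplitude $a_k$ at frequency $2^k$. Let the individual noise consist of position independent jumps whose exponent is of order $\Psi$. Then $\mu_t$ has a density if
\begin{equation}\label{series}
\sum_{k}q_k<\infty,\qquad q_k:=\frac{4^ka_k^2}{\Psi(2^k)},
\end{equation}
and it has no absolutely continuous part at all if the series diverges. This holds for every solution, so no uniqueness theory is needed. For spatially homogeneous noise, \eqref{series} is the condition of Dalang \cite{D} for the divergence of the noise.
\item When $a_k$ is geometric and $q_k$ is bounded below, $\mu_t$ is carried by a set of packing dimension less than $d$ (Theorem \ref{sing}). This covers the Kraichnan model with arbitrarily weak compressibility, for which we know of no earlier proof of singularity.
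\item On the line we find the exact Lebesgue type of $\mu_t$ for strong solutions, when the jumps have order $\alpha$ and the noise has exact roughness $\beta\ge1/2$ (Theorem \ref{tri}). In particular $\mu_t$ can be purely atomic, although the individual noise has a smooth density.
\end{itemize}

The series has a simple meaning. At scale $2^{-k}$ the common noise creates density fluctuations with relative variance $4^ka_k^2$ per unit time, and the jumps erase them in a time $1/\Psi(2^k)$. So the density should resemble an infinite product of factors with variances $q_k$, as in the theorem of Kakutani \cite{K}. We borrow the use of fractional moments from \cite{K} and from Kahane \& Peyri\`ere \cite{KP}. Our scales are not independent, however. Independence is replaced by a deterministic inequality (Lemma \ref{coer}): a measure which is nearly flat across several scales must lose Hellinger integral at a definite rate. This is the main new step. The convergent case is an $L^2$ estimate in the tradition of \cite{KX}.

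Section 2 fixes the setting, and Section 3 computes the evolution of the Hellinger integrals. The singular case is treated in Section 4 and the absolutely continuous case in Section 5. Section 6 concerns atoms. Examples, including controlled systems, are given in Section 7.

\section{Preliminaries}
\subsection{The stochastic Fokker-Planck equation}
Let $B=(B_n)$ be a finite or countable family of independent Brownian motions on $(\Omega,\cF,\{\cF_t\}_{t\le T},P)$, and let $\widetilde N$ be an independent compensated Poisson random measure. The model we have in mind is
\begin{equation}\label{MV}
dX(t)=b(t,X(t),\mu_t)dt+\sum_n\sigma^n(t,X(t),\mu_t)dB_n(t)+\int\gamma(t,\mu_t,z)\widetilde N(dt,dz),
\end{equation}
where $X(t)\in\RR^d$ and $\mu_t$ is the conditional law of $X(t)$ given $(B(s))_{s\le t}$. Once $\mu_t$ is inserted, the coefficients become random fields. We therefore work with a linear equation.

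\begin{definition}
Let the vector fields $b_t(x),\sigma^n_t(x)$ and the L\'evy measures $\nu_t(dz)$ be progressively measurable, and put
\[
A_t\varphi=b_t\cdot\nabla\varphi+\tfrac12\sum_n\sigma_t^n\cdot\nabla^2\varphi\,\sigma_t^n+\int\{\varphi(\cdot+z)-\varphi-\one_{|z|\le1}z\cdot\nabla\varphi\}\nu_t(dz).
\]
A \emph{solution} is an adapted, weakly continuous process $\mu_t$ of probability measures on $\RR^d$, with $\mu_0$ deterministic, such that
\begin{equation}\label{FP}
d\<\mu_t,\varphi\>=\<\mu_t,A_t\varphi\>dt+\sum_n\<\mu_t,\sigma^n_t\cdot\nabla\varphi\>dB_n(t);\quad\varphi\in C_b^2(\RR^d).
\end{equation}
\end{definition}

By It\^o's formula and conditioning, the conditional law in \eqref{MV} is a solution; see Theorem 3.3 in \cite{AO1}. Then $\nu_t$ is the image of the intensity of $\widetilde N$ under $\gamma(t,\mu_t,\cdot)$, and the compensator of the large jumps is included in $b_t$.

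We write $\sigma=(\sigma^n)_n$ and $\dv\sigma=(\dv\sigma^n)_n$. For such families $|\cdot|$ is the $\ell^2$ norm.

\subsection{Assumptions}
Fix $0<\alpha_1\le\alpha_2<2$ and a positive function $\Psi$ on $(0,\infty)$ such that $\Psi(1)=1$,
\[
\Psi(R)/R^{\alpha_1}\text{ is nondecreasing},\qquad\Psi(R)/R^{\alpha_2}\text{ is nonincreasing}.
\]
The main example is $\Psi(R)=R^\alpha$. Put $\psi_t(\xi)=\int(1-\cos\xi\cdot z)\nu_t(dz)$.

Let $\chi$ be smooth, radial and nonincreasing in $|\xi|$, with $\chi=1$ for $|\xi|\le4/3$ and $\chi=0$ for $|\xi|\ge3/2$. Let $\Delta_k$ be the Fourier multiplier with symbol $\chi_k$, where $\chi_0=\chi$ and $\chi_k(\xi)=\chi(2^{-k}\xi)-\chi(2^{1-k}\xi)$ for $k\ge1$. For $k\ge 1$, on the annulus $3/4\le2^{-k}|\xi|\le4/3$ we have $\chi_k=1$, and the other $\chi_j$ vanish.

Fix $\Lambda\ge1$, $\theta_0>0$ and a deterministic sequence $0\le a_k\le\Lambda2^{-\theta_0k}$. The following conditions are understood to hold for all $(t,\omega)$.
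\begin{itemize}
\item[(B)] $|b_t|\le\Lambda$ and $|b_t(x)-b_t(y)|\le\Lambda|x-y|^\eta$, for some $\eta\in[0,1]$ with $\eta>1-\alpha_1$.
\item[(J$^+$)] $\psi_t(\xi)\le\Lambda\Psi(|\xi|)$ for all $\xi\ne0$.
\item[(J$^-$)] $\psi_t(\xi)\ge\Lambda^{-1}\Psi(|\xi|)-\Lambda$ for all $\xi\ne0$.
\item[(S$^+$)] $\sigma_t$ is continuous in $x$, $|\sigma_t|\le\Lambda$, and $|\Delta_k\sigma_t(x)|\le a_k$ for all $k,x$.
\item[(S$^-$)] (Uniform compressibility) For all $k,x$,
\[
\max_{|j-k|\le\Lambda}\ \max_{|y-x|\le\Lambda2^{-k}}|\dv\Delta_j\sigma_t(y)|\ge\Lambda^{-1}2^ka_k-\Lambda.
\]
\item[(M)] $\mu_0$ has a finite moment of some positive order.
\end{itemize}
If $\alpha_1>1$, then (B) allows any bounded measurable drift. Isotropic, cylindrical and truncated $\alpha$-stable jumps satisfy (J$^\pm$) with $\Psi(R)=R^\alpha$. Condition (J$^+$) alone allows $\nu_t=0$. No ellipticity of $\sigma$ is assumed.

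We use the abbreviations
\[
r_k=2^{-k},\qquad\lambda_k=2^ka_k,\qquad\Psi_k=\Psi(2^k),\qquad\text{so that }q_k=\lambda_k^2/\Psi_k.
\]
Positive constants $c,C$ may change from line to line. They do not depend on the scale, on time or on $\omega$, unless this is indicated.

Averaging (J$^+$) over $|\xi|\le1/r$ gives the first bound below. The second follows from the first by summing over dyadic annuli:
\begin{equation}\label{tail}
\int\min(1,|z/r|^2)\nu_t(dz)\le C\Psi(1/r),\qquad\int_{|z|>r}|z/r|^{\alpha_1/2}\nu_t(dz)\le C\Psi(1/r);\quad r>0.
\end{equation}
By (S$^+$) and Bernstein's inequality,
\begin{equation}\label{incr}
|\sigma_t(x)-\sigma_t(y)|\le C\sum_j\min(1,2^j|x-y|)a_j.
\end{equation}

\subsection{Smoothing kernels and Hellinger integrals}
For $\tau\in(0,2)$ let $K$ be the probability density with $\widehat K(\xi)=\exp(-|\xi|^2-|\xi|^\tau)$, and put $K_r=r^{-d}K(\cdot/r)$. The following facts are verified in the Appendix:
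\begin{gather}
K(z)\asymp(1+|z|)^{-d-\tau},\qquad|\nabla^jK(z)|\le C(1+|z|)^{-j}K(z),\quad j\le3,\label{K1}\\
K_r(x+z)\le C(1+|z|/r)^{d+\tau}K_r(x),\qquad K_r*K_{r'}\le CK_{r'}\quad\text{for }r\le r'.\label{K2}
\end{gather}
Moreover, if $r<r'$ then $K_{r'}=K_r*K_{r,r'}$ for a probability density $K_{r,r'}\ge c(r,r')K$.

For a probability measure $\mu$ define
\[
u_r=K_r*\mu,\qquad H(\mu,r)=\int_{\RR^d}u_r(x)^p\,dx.
\]
We make two choices of the parameters.
\begin{itemize}
\item[(I)] $\tau=\alpha_1/4$. Using (M), we fix $\ell\in(0,\tau)$ such that $\mu_0$ has a moment of order $\ell$. We fix $p\in(0,1)$ such that $(d+\tau)(1-p)\le\tau$ and $\ell p>d(1-p)$. With this choice only measures having a moment of order $\ell$ are considered.
\item[(II)] $\tau=\alpha_2$ and $p=2$.
\end{itemize}
For the rest of this section we use (I). Put $\Phi(v,w)=w^p+pw^{p-1}(v-w)-v^p$. The function $\Phi(\cdot,1)$ has a double zero at $1$, is positive elsewhere on $[0,\infty)$, and grows linearly. By homogeneity,
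\begin{equation}\label{Phi}
c(v^{p/2}-w^{p/2})^2\le\Phi(v,w)\le C(v^{p/2}-w^{p/2})^2\max(1,v/w)^{1-p}.
\end{equation}
By \eqref{K2} and the choice of $p$ we also have
\begin{equation}\label{harn}
\big(u_r(x+z)/u_r(x)\big)^{1-p}\le C(1+|z|/r)^\tau.
\end{equation}

\begin{lemma}\label{hell}
(a) If $m$ is the density of the absolutely continuous part of $\mu$, then $\int m^pdx\le H(\mu,r)<\infty$.\\
(b) For $r<r'$,
\begin{equation}\label{gap}
H(\mu,r')-H(\mu,r)=\iint K_{r,r'}(x-y)\Phi(u_r(y),u_{r'}(x))\,dy\,dx\ge0.
\end{equation}
(c) Under (B), (J$^+$), (S$^+$) and (M), every solution satisfies $\sup_{t\le T}\EE[H(\mu_t,r)]<\infty$.
\end{lemma}

\dproof
Since $\ell p/(1-p)>d$ and $\ell<\tau$, H\"older's inequality gives
\[
H(\mu,r)\le C\Big(\int(1+|x|)^\ell u_r\,dx\Big)^p\le C(1+r)^\ell\int(1+|x|)^\ell\mu(dx).
\]
By Jensen's inequality $u_r^p\ge(K_r*m)^p\ge K_r*m^p$. This proves (a). The inner integral in \eqref{gap} equals $u_{r'}^p-K_{r,r'}*u_r^p$, which proves (b).

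For (c), let $\varphi=(1+|x|^2)^{\ell/2}$ and $\varphi_j=\varphi/(1+\varphi/j)$. The first two derivatives of $\varphi_j$ are bounded uniformly in $j$, and $|\varphi_j(x+z)-\varphi_j(x)|\le|z|^\ell$. Hence $|A_t\varphi_j|\le C$ by \eqref{tail}. Taking expectations in \eqref{FP} and letting $j\to\infty$, we get $\EE\<\mu_t,\varphi\>\le\<\mu_0,\varphi\>+Ct$.
\fproof

\section{An evolution equation for the Hellinger integrals of the conditional law}
In this section we assume (B), (J$^+$) and (S$^+$), and both choices (I) and (II) are allowed. Write $G(u)=u^p$ and $u=K_r*\mu$, and suppress the time in the coefficients. Define
\[
V^n(x)=\int\sigma^n(y)\cdot\nabla K_r(x-y)\mu(dy),\qquad W^n(x)=\int\sigma^n(y)\cdot\nabla^2K_r(x-y)\sigma^n(y)\mu(dy).
\]
The contributions of the drift, the common noise and the jumps are
\begin{align*}
\cB(\mu,r)&=-\int G'(u)\dv K_r*(b\mu)\,dx,\\
\cN(\mu,r)&=\frac12\sum_n\int\{G'(u)W^n+G''(u)(V^n)^2\}dx,\\
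\cJ(\mu,r)&=\iint G'(u(x))\{u(x-z)-u(x)+\one_{|z|\le1}z\cdot\nabla u(x)\}\nu(dz)dx.
\end{align*}

\begin{lemma}
Let $\mu_s$ be a solution and let $r(s)>0$ be deterministic and $C^1$. Then $s\mapsto\EE[H(\mu_s,r(s))]$ is absolutely continuous, and
\begin{equation}\label{ito}
\frac{d}{ds}\EE[H(\mu_s,r(s))]=\EE\big[(\cB+\cN+\cJ+r'(s)\partial_rH)(\mu_s,r(s))\big].
\end{equation}
\end{lemma}

\dproof
Equation \eqref{FP} extends to test functions which are $C^1$ in time. Apply it to $K_{r(s)}(x-\cdot)$ for a fixed $x$, and apply It\^o's formula to $G$ of the resulting positive semimartingale. Since $|V|\le C_ru$ and $u\le C_r$, the stochastic integral has mean zero.

It remains to integrate in $x$. By \eqref{K1}, the integrands of $\cB$, $\cN$ and $\partial_rH$ are bounded by $C_ru^p$. In $\cJ$, Taylor's formula and \eqref{K2} bound the integrand by $C_r|z|^2u^p$ for $|z|\le1$. For $|z|>1$ we have $\int u(x)^{p-1}u(x-z)dx\le C_r|z|^\tau H$ in case (I), by \eqref{harn}; in case (II) this integral is at most $H$. So Fubini's theorem applies, by \eqref{tail} and Lemma \ref{hell}(c) in case (I), and because $H\le Cr^{-d}$ in case (II).
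\fproof

Each of the two terms in $\cN$ is of order $r^{-2}$, but their sum depends only on the increments of $\sigma$. Cancellations of this kind go back to DiPerna \& Lions \cite{DL} and are used in \cite{KX,DGG}. We need an exact identity.

Fix an even smooth probability density $\zeta$ supported in the unit ball, and let $\zeta_r=r^{-d}\zeta(\cdot/r)$. Put $\bar\sigma=\zeta_r*\sigma$, $\delta(x,y)=\sigma(y)-\bar\sigma(x)$ and
\begin{gather*}
R^n(x)=\int\delta^n\cdot\nabla K_r(x-y)\mu(dy),\qquad S(x)=\sum_n\int\delta^n\cdot\nabla^2K_r(x-y)\delta^n\mu(dy),\\
Q=\sum_n\big\{(\dv\bar\sigma^n)^2-\tr((\nabla\bar\sigma^n)^2)\big\},\\
I(x;u,R,S)=pu^{p-1}S+p(p-1)u^{p-2}|R|^2-2pu^{p-1}R\cdot\dv\bar\sigma(x)+u^pQ(x).
\end{gather*}
We also write $[f]_r=\sup_{x,y}|f(x)-f(y)|/(r+|x-y|)$.

\begin{lemma}\label{comm}
We have $2\cN=\int I(x;u(x),R(x),S(x))dx$. Moreover,
\[
|\cN|\le C[\sigma]_r^2H,\qquad|\cB|\le C[b]_rH.
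\]
\end{lemma}

\dproof
It suffices to prove the identity for one $n$. Let $\cD=\bar\sigma\cdot\nabla$. Expanding $\delta$ gives $V=R+\cD u$ and $S=W-2\cD V+\bar\sigma\cdot\nabla^2u\,\bar\sigma$. Since $\cD\cD u=\bar\sigma\cdot\nabla^2u\,\bar\sigma+(\cD\bar\sigma)\cdot\nabla u$, we get
\[
W=S+2\cD R+\cD\cD u+(\cD\bar\sigma)\cdot\nabla u.
\]
Hence, with $G,G',G''$ evaluated at $u$,
\[
G'W+G''V^2=G'S+G''R^2+2\cD(G'R)+\cD\cD G+(\cD\bar\sigma)\cdot\nabla G.
\]
All functions here are bounded by $C_ru^p$, so we may integrate by parts. The last three terms give
\[
-2\int G'R\dv\bar\sigma\,dx+\int G\dv(\bar\sigma\dv\bar\sigma-\cD\bar\sigma)\,dx.
\]
The second derivatives of $\bar\sigma$ cancel, and
\begin{equation}\label{Q}
\dv(\bar\sigma\dv\bar\sigma-\cD\bar\sigma)=Q.
\end{equation}
This proves the identity.

Next, $|\delta(x,y)|\le C[\sigma]_r(r+|x-y|)$ and $|\nabla\bar\sigma|\le C[\sigma]_r$. By \eqref{K1} it follows that $|R|\le C[\sigma]_ru$ and $|S|\le C[\sigma]_r^2u$, which bounds $\cN$. Define $\bar b$ and $R^b$ from $b$ in the same way. Then
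\[
\cB=-\int G'(u)(R^b+\bar b\cdot\nabla u)dx=\int\{G(u)\dv\bar b-G'(u)R^b\}dx,
\]
which bounds $\cB$.
\fproof

The next lemma shows that the effect of the jumps can be compensated by changing the scale $r$. This is why $K$ has both a Gaussian factor and a heavy tail.

\begin{lemma}\label{jump}
With the choice (I), there is a constant $C_*$ such that
\[
0\le\cJ(\mu,r)\le C_*\Psi(1/r)\,r\partial_rH(\mu,r)\le C\Psi(1/r)H(\mu,r).
\]
\end{lemma}

\dproof
Since $\int\nabla(u^p)dx=0$ and Lebesgue measure is translation invariant,
\begin{equation}\label{JPhi}
\cJ=\iint\Phi(u(x-z),u(x))\,dx\,\nu(dz)\ge0.
\end{equation}
Put $f=u^{p/2}$ and $\mathcal E=\int(|r\xi|^2+|r\xi|^\tau)|\widehat f(\xi)|^2d\xi$. By \eqref{Phi}, \eqref{harn} and Plancherel's theorem,
\[
\cJ\le C\iint(1+|z|/r)^\tau(1-\cos\xi\cdot z)|\widehat f(\xi)|^2\nu(dz)d\xi.
\]
Bound $1-\cos\xi\cdot z$ by $|\xi|^2|z|^2$ for $|z|\le r$, and by $2|\xi|^\tau|z|^\tau$ for $|z|>r$. As $2\tau=\alpha_1/2$, \eqref{tail} gives $\cJ\le C\Psi(1/r)\mathcal E$.

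On the other hand, $r\partial_ru=2r^2\Delta u-\tau r^\tau(-\Delta)^{\tau/2}u$. Multiply by $pu^{p-1}$ and integrate. The nonlocal term is treated as in \eqref{JPhi}, and it converges absolutely because $K_r*u\le Cu$. We obtain
\[
r\partial_rH=2p(1-p)r^2\int u^{p-2}|\nabla u|^2dx+cr^\tau\iint\frac{\Phi(u(x-z),u(x))}{|z|^{d+\tau}}dx\,dz\ge c\,\mathcal E,
\]
by \eqref{Phi}. Finally, $|r\partial_rK_r|\le CK_r$ by \eqref{K1}, so $r\partial_rH\le CH$.
\fproof

\section{The conditional law (I): The singular case}
This section is devoted to the following result.

\begin{theorem}{(Singularity of the conditional law)}\label{sing}\\
Assume (B), (J$^+$), (S$^\pm$) and (M), and let $\mu_t$ be any solution of \eqref{FP}.
\begin{itemize}
\item[(i)] If $\sum_kq_k=\infty$, then for each $t\in(0,T]$ the measure $\mu_t$ is almost surely singular with respect to Lebesgue measure.
\item[(ii)] If $a_k=a2^{-\beta k}$ with $a,\beta>0$, and $\inf_kq_k>0$, then there is a deterministic $\kappa>0$ such that, for each $t\in(0,T]$, the measure $\mu_t$ is almost surely carried by a set of packing dimension at most $d-\kappa$.
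\end{itemize}
\end{theorem}

Throughout the section we make these assumptions, with $\sum q_k=\infty$, and we use the choice (I).

\subsection{Dominant scales}
The sequence $a_k$ may be very irregular, so we first select the scales which matter. Fix
\[
0<\theta<\min(\theta_0,1-\alpha_2/2),\qquad1-\alpha_1/2<\theta'<1,
\]
and put $g(i)=\max(2^{-\theta i},2^{-\theta'i})$ for $i\in\mathbb Z$. We call $k$ \emph{dominant} if $a_k>0$ and $a_j\le a_kg(j-k)$ for all $j\ge0$.

\begin{lemma}\label{dom}
The sum of $\min(1,q_k)$ over the dominant $k$ diverges, and $\lambda_k\to\infty$ along the dominant $k$. If $k$ is dominant, then
\begin{equation}\label{mod}
|\sigma_t(x)-\sigma_t(y)|\le Ca_k(\rho^\theta+\rho^{\theta'}),\qquad\rho=|x-y|/r_k.
\end{equation}
In case (ii) of Theorem \ref{sing}, every $k$ is dominant.
\end{lemma}

\dproof
Suppose $a_n>0$. Since $\theta<\theta_0$, the function $j\mapsto a_j/g(j-n)$ attains its maximum at some $k=k(n)$. From $g(j-n)\le g(j-k)g(k-n)$ we see that $k$ is dominant. Also $a_n\le a_k/g(k-n)$. By the scaling properties of $\Psi$,
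\[
q_n\le2^{-(2-2\theta-\alpha_2)(k-n)}q_k\quad\text{if }k\ge n,\qquad q_n\le2^{-(2\theta'+\alpha_1-2)(n-k)}q_k\quad\text{if }k<n.
\]
Both rates are positive. Hence $\sum_nq_n\le C\sum_{k\text{ dominant}}q_k$, and the first claim follows.

Fix $j$ with $a_j>0$. For dominant $k\ge j$ we have $\lambda_k\ge a_j2^{\theta'j}2^{(1-\theta')k}$, which tends to infinity. The bound \eqref{mod} follows by inserting $a_j\le a_kg(j-k)$ in \eqref{incr}. In case (ii) we have $\beta\ge\theta_0$, and $\inf q_k>0$ forces $\beta\le1-\alpha_1/2$. So $\theta<\beta<\theta'$, and every $k$ is dominant.
\fproof

\subsection{A coercivity inequality for the common noise}

\begin{lemma}\label{coer}
There are $M\ge2$, $c_1,C_1>0$ and $k_0$ such that, for every dominant $k\ge k_0$, every $r\in[r_k,2r_k]$, every $(t,\omega)$ and every $\mu$,
\begin{equation}\label{coercive}
\cN(\mu,r)\le\lambda_k^2\Big\{-c_1H(\mu,r)+C_1\big(H(\mu,Mr)-H(\mu,r/M)\big)\Big\}.
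\end{equation}
\end{lemma}

\dproof
Replace $\sigma$ by $\sigma(r\,\cdot)/(r\lambda_k)$ and $\mu$ by its image under $x\mapsto x/r$. This reduces \eqref{coercive} to the same inequality with $r=1$ and without the factor $\lambda_k^2$. By \eqref{mod}, the new $\sigma$ is bounded and satisfies
\begin{equation}\label{mod1}
|\sigma(x)-\sigma(y)|\le C(|x-y|^\theta+|x-y|^{\theta'}).
\end{equation}
Its supremum norm will not enter any estimate. Write
\[
u=K*\mu,\qquad v=K_{1/M}*\mu,\qquad w=K_M*\mu,\qquad H(\rho)=H(\mu,\rho).
\]
In this proof, constants depend on $M$ only when this is indicated.

The triple $U=(u,R,S)$ of Lemma \ref{comm} has the form $U(x)=\int\Gamma(x,y)\mu(dy)$. By \eqref{K1} and \eqref{mod1},
\begin{equation}\label{Gamma}
|\Gamma(x,y)|\le CK(x-y),\qquad|\Gamma(x,y+h)-\Gamma(x,y)|\le C|h|^\theta K(x-y)\quad\text{for }|h|\le1.
\end{equation}
Let $U_0(x)=\int\Gamma(x,y)dy=(1,R_0(x),S_0(x))$ be the corresponding triple for Lebesgue measure. Then $|U_0|\le C$, $R_0=\dv K*\sigma$, and
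\[
I(x;U_0)=-p(1-p)|R_0|^2+E,\qquad E:=p(S_0-2R_0\cdot\dv\bar\sigma)+Q,\qquad|E|\le C.
\]
In Steps 1 and 2 we show that $\int w^pI(x;U_0)dx$ is negative. In Step 3 we compare this integral with $2\cN$.

\medskip
\noindent\emph{Step 1: The main term.}
Choose $k_0>\Lambda+1$ such that $\lambda_k\ge2\Lambda^2$ for all dominant $k\ge k_0$. For $|j-k|\le\Lambda$ define $\phi_j$ by $\widehat\phi_j(\xi)=\chi_j(\xi/r)/\widehat K(\xi)$. These symbols are supported in a fixed annulus, and each of their derivatives is bounded uniformly in $j,k,r$. Hence $|\phi_j|\le CK$.

After rescaling, (S$^-$) says that for each $x$ there are such a $j$ and a point $y$ with $|y-x|\le\Lambda$ and $|\phi_j*R_0(y)|\ge1/(2\Lambda)$. By the Cauchy-Schwarz inequality $K*|R_0|^2(y)\ge c$. By \eqref{K2} it follows that $K*|R_0|^2(x)\ge c$ for every $x$. Also $K*w^p\le(K*w)^p\le Cw^p$, again by \eqref{K2}. Therefore
\begin{equation}\label{step1}
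\int w^p|R_0|^2dx\ge c\int(K*w^p)|R_0|^2dx=c\int w^p\,K*|R_0|^2dx\ge cH(M).
\end{equation}

\noindent\emph{Step 2: The remainder has small averages.}
We claim that
\begin{equation}\label{avg}
\|\zeta_\rho*E\|_\infty\le C\rho^{\theta'-1};\quad\rho\ge1.
\end{equation}
For Lebesgue measure the expansion in the proof of Lemma \ref{comm} reads $S_0=\sum_n(W_0^n-2\bar\sigma^n\cdot\nabla R_0^n)$, where $W^n_0=\sum_{i,j}\partial_i\partial_jK*(\sigma^n_i\sigma^n_j)$. Together with \eqref{Q} this gives
\[
E=p\sum_nW_0^n+\dv\sum_n\big\{-2pR_0^n\bar\sigma^n+\bar\sigma^n\dv\bar\sigma^n-(\bar\sigma^n\cdot\nabla)\bar\sigma^n\big\}.
\]
Fix $x_0$. By its definition, $E$ does not change when a constant is subtracted from $\sigma$. So we may assume that $\sigma(x_0)=0$, and then $|\sigma(y)|+|\bar\sigma(y)|\le C(1+|y-x_0|)^{\theta'}$. Since $R_0$ and $\nabla\bar\sigma$ are bounded, the divergence term contributes at most $C\rho^{\theta'-1}$ to $\zeta_\rho*E(x_0)$. By \eqref{K1} we have $|\nabla^2(\zeta_\rho*K)(z)|\le C(\rho+|z|)^{-d-2}$. So the first term contributes at most
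\[
C\int(\rho+|z|)^{-d-2}(1+|z|)^{2\theta'}dz\le C\rho^{2\theta'-2}.
\]
This proves \eqref{avg}.

Since $|\nabla w|\le Cw/M$, we have $\|w^p-\zeta_\rho*w^p\|_{L^1}\le C(\rho/M)H(M)$. Hence
\[
\Big|\int w^pE\,dx\Big|\le C(\rho^{\theta'-1}+\rho/M)H(M).
\]
Take $\rho=\sqrt M$ and use \eqref{step1}. We obtain a constant $c_1>0$ such that, for all large $M$,
\begin{equation}\label{flat}
\int w^pI(x;U_0)dx\le-3c_1H(M).
\end{equation}

\noindent\emph{Step 3: Comparison with a flat measure.}
Put $U'(x)=\int\Gamma(x,y)v(y)dy$. For $|h|>1$ we have $K_{1/M}(h)\le CM^{-\tau}K(h)$. Thus \eqref{Gamma} and \eqref{K2} give
\[
|U-U'|\le Cu\int\min(1,|h|^\theta)K_{1/M}(h)dh+CM^{-\tau}K*u\le\eps_Mu,
\]
where $\eps_M>0$ and $\eps_M\to0$ as $M\to\infty$. By \eqref{Gamma} we also have
\[
|U'-wU_0|\le Cwe,\qquad e(x):=\int K(x-y)\Big|\frac{v(y)}{w(x)}-1\Big|dy.
\]
Now $|s-1|\le\eps_M/2+C_M\Phi(s,1)$ for all $s\ge0$, and $K\le C_MK_{1/M,M}$. So on the set $\{e>\eps_M\}$,
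\[
w(x)^p\le C_M\int K_{1/M,M}(x-y)\Phi(v(y),w(x))dy.
\]
By \eqref{gap} it follows that
\begin{equation}\label{bad}
\int_{\{e>\eps_M\}}w^pdx\le C_M\big(H(M)-H(1/M)\big).
\end{equation}
On this set we use the crude bound $|I(x;U)-w^pI(x;U_0)|\le C(u^p+w^p)\le C_Mw^p$.

On the set $\{e\le\eps_M\}$ we have $|U-wU_0|\le\eps_Mu+C\eps_Mw$. For large $M$ the first component of this inequality gives $w/2\le u\le2w$, so that $|U/w-U_0|\le C\eps_M$. The function $I(x;\cdot)$ is homogeneous of degree $p$. It is Lipschitz, uniformly in $x$, on bounded sets where its first argument is at least $1/2$. Hence $|I(x;U)-w^pI(x;U_0)|\le C\eps_Mw^p$ on this set.

Combining these bounds with Lemma \ref{comm}, \eqref{flat} and \eqref{bad}, we arrive at
\[
2\cN\le(-3c_1+C\eps_M)H(M)+C_M\big(H(M)-H(1/M)\big).
\]
Fix $M$ so large that $C\eps_M\le c_1$, and use $H(M)\ge H(1)$.
\fproof

\subsection{From one scale to the next}
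Put $Z(t,r)=\EE[H(\mu_t,r)]$, which is nondecreasing in $r$. Put $r_k^-=r_k/(2M)$, $r_k^+=2Mr_k$ and $\eta'=\eta+\alpha_1-1>0$.

\begin{lemma}\label{step}
There are $c_2,\delta_0>0$ with the following property. Let $k\ge k_0$ be dominant, let $h_k=\delta_0/(\lambda_k^2+\Psi_k)$ and let $t\in[h_k,T]$. Then for $t'=t$ or for $t'=t-h_k$,
\begin{equation}\label{gain}
Z(t,r_k^-)\le\exp\big(-c_2\min(1,q_k)+Cr_k^{\eta'}\big)Z(t',r_k^+).
\end{equation}
\end{lemma}

\dproof
Let $r\in[r_k^-,r_k^+]$. By \eqref{mod} we have $[\sigma_s]_r\le C\lambda_k$, and by (B) we have $[b_s]_r\le\Lambda r^{\eta-1}\le Cr_k^{\eta'}\Psi_k$. So \eqref{ito} and Lemmas \ref{comm} and \ref{jump} give
\begin{equation}\label{lip}
|\partial_sZ(s,r)|\le C_2(\lambda_k^2+\Psi_k)Z(s,r).
\end{equation}
Choose $\delta_1>0$ with $C_1(e^{2\delta_1}-1)\le c_1/2$. Then choose $\delta_0>0$ with $2C_2\delta_0\le\delta_1$ and $2C_*\delta_0\le1$.

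If $Z(t,r_k^-)\le e^{-\delta_1}Z(t,r_k^+)$, then \eqref{gain} holds with $t'=t$ for any $c_2\le\delta_1$. Suppose not. Then \eqref{lip} shows that
\[
Z(s,r_k^+)\le e^{2\delta_1}Z(s,r_k^-);\quad s\in[t-h_k,t].
\]
Taking expectations in \eqref{coercive}, we get for these $s$ and all $r\in[r_k,2r_k]$
\[
\EE[\cN(\mu_s,r)]\le-\tfrac12c_1\lambda_k^2Z(s,r).
\]
Now let the scale move: $r(s)=r_k(1+2C_*\Psi_k(t-s))$. It stays in $[r_k,2r_k]$, and $\cJ+r'(s)\partial_rH\le0$ by Lemma \ref{jump}. Hence
\[
\frac d{ds}Z(s,r(s))\le\big(-\tfrac12c_1\lambda_k^2+Cr_k^{\eta'}\Psi_k\big)Z(s,r(s)).
\]
We have $\Psi_kh_k\le\delta_0$ and $\lambda_k^2h_k=\delta_0q_k/(1+q_k)\ge\frac12\delta_0\min(1,q_k)$. Integrating over $[t-h_k,t]$ and using monotonicity in $r$, we obtain \eqref{gain} with $t'=t-h_k$.
\fproof

\noindent{Proof of Theorem \ref{sing}.}\quad
Fix $t>0$. Choose $k_1\ge k_0$ such that $\sum_{k\ge k_1}\delta_0/\Psi_k\le t$ and $r_{k_1}^+\le1$. Choose an integer $N$ with $2^N\ge4M^2$. Then $r_{k'}^+\le r_k^-$ whenever $k'\ge k+N$.

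Split the dominant $k\in[k_1,n]$ into residue classes modulo $N$, and select the class with the largest sum of $\min(1,q_k)$. Apply Lemma \ref{step} to its members in decreasing order, each time replacing the current time by $t'$. By the choice of $k_1$ the time stays nonnegative. Since $\sum r_k^{\eta'}<\infty$, we obtain
\begin{equation}\label{product}
Z(t,r_n^-)\le C\exp\Big(-\frac{c_2}N\sum_{\substack{k_1\le k\le n\\k\text{ dominant}}}\min(1,q_k)\Big)\sup_{s\le T}Z(s,1).
\end{equation}
By Lemmas \ref{dom} and \ref{hell}(c), the right side tends to $0$. So $H(\mu_t,r)\downarrow0$ almost surely as $r\downarrow0$. By Lemma \ref{hell}(a), $\mu_t$ has no absolutely continuous part. This proves (i).

In case (ii) all $k$ are dominant, and \eqref{product} gives $Z(t,r_n)\le C_tr_n^\eps$ for some $\eps>0$ which does not depend on $t$. Choose $\kappa\in(0,d)$ with $\kappa(1-p)<\eps$. Call a dyadic cube $D$ of side $r_n$ light if $\mu_t(D)\le r_n^{d-\kappa}$, and heavy otherwise. On $D$ we have $K_{r_n}*\mu_t\ge cr_n^{-d}\mu_t(D)$. Therefore
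\[
\sum_{D\text{ light}}\mu_t(D)\le r_n^{(d-\kappa)(1-p)}\sum_D\mu_t(D)^p\le Cr_n^{-\kappa(1-p)}H(\mu_t,r_n).
\]
The expectations are summable in $n$. By the Borel-Cantelli lemma, almost surely $\mu_t$ is carried by $\bigcup_jF_j$, where $F_j$ is the set of points lying in a heavy cube of side $r_n$ for every $n\ge j$. There are at most $r_n^{-(d-\kappa)}$ such cubes. So each $F_j$ has upper box dimension at most $d-\kappa$, and (ii) follows.
\fproof

\begin{remark}
If $q_k\to\infty$ in case (ii), the jumps may also depend on the position. It is enough that the kernel $\nu_t(y,dz)$ is measurable, symmetric in $z$, and satisfies (J$^+$) for each $y$. Indeed, Taylor's formula and \eqref{harn} give
\begin{multline*}
\int u(x)^{p-1}|K_r(x-y-z)+K_r(x-y+z)-2K_r(x-y)|dx\\
\le C\min(|z/r|^2,|z/r|^\tau)\int u(x)^{p-1}K_r(x-y)dx.
\end{multline*}
Integrating against $\nu_t(y,dz)\mu(dy)$, we see that the jump term in \eqref{ito} is at most $C\Psi(1/r)H$ in absolute value. In Lemma \ref{step} we can then keep $r(s)=r_k$, because $C\Psi_k\le c_1\lambda_k^2/4$ for large $k$. The rest of the proof is unchanged.
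\end{remark}

\section{The conditional law (II): The absolutely continuous case}

\begin{theorem}{(Existence of a conditional density)}\label{ac}\\
Assume (B), (J$^\pm$), (S$^+$) and $\sum_kq_k<\infty$. Let $\mu_t$ be any solution of \eqref{FP}. Then for each $t\in(0,T]$ the measure $\mu_t$ almost surely has a density $m(t,\cdot)$, and $\EE\int m(t,x)^2dx<\infty$.
\end{theorem}

\dproof
We use the choice (II). Put $Y_k(s)=\EE[H(\mu_s,r_k)]$, so that $Y_k\le C2^{kd}$. By Plancherel's theorem,
\[
\cJ(\mu,r_k)=-2(2\pi)^{-d}\int\psi(\xi)|\widehat u_{r_k}(\xi)|^2d\xi.
\]
We have $\Psi(|\xi|)\ge\Psi_k\min(1,|r_k\xi|^{\alpha_2})$, while the form of $\widehat K$ gives
\[
|\widehat u_{r_k}|^2-|\widehat u_{r_{k-1}}|^2\le C\min(1,|r_k\xi|^{\alpha_2})|\widehat u_{r_k}|^2.
\]
Thus (J$^-$), \eqref{ito} and Lemma \ref{comm} yield, for a fixed $c>0$,
\begin{equation}\label{ladder}
Y_k'\le-c\Psi_k\big((1-\eps_k)Y_k-Y_{k-1}\big),\qquad\eps_k=\frac C{\Psi_k}\Big(r_k^{\eta-1}+\sup_{s,\omega}[\sigma_s]_{r_k}^2\Big).
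\end{equation}
By \eqref{incr} and the scaling properties of $\Psi$,
\[
\frac{[\sigma_s]_{r_k}}{\sqrt{\Psi_k}}\le C\sum_j\frac{2^{\min(j,k)}a_j}{\sqrt{\Psi_k}}\le C\sum_j2^{-\frac12\min(\alpha_1,2-\alpha_2)|j-k|}\sqrt{q_j}.
\]
By Young's inequality the right side is square summable in $k$. Since $\eta>1-\alpha_1$, we conclude that $\sum\eps_k<\infty$.

Put $h_k=\Psi_k^{-1/2}$. Choose $k_1$ such that $\sum_{k>k_1}h_k\le t$ and $\eps_k\le1/2$ for $k>k_1$. Put $t_k=\sum_{k_1<j\le k}h_j$ and $y_k=\sup_{s\in[t_k,T]}Y_k(s)$. Integrating \eqref{ladder} over $[s-h_k,s]$ gives
\[
y_k\le C2^{kd}\exp(-\tfrac c2\sqrt{\Psi_k})+(1-\eps_k)^{-1}y_{k-1};\quad k>k_1.
\]
The first terms are summable, and $\prod(1-\eps_k)^{-1}<\infty$. Hence $\sup_kY_k(t)<\infty$. By monotone convergence $\EE\int|\widehat\mu_t(\xi)|^2d\xi<\infty$, which is the claim.
\fproof

Theorems \ref{sing} and \ref{ac} together give the main result.

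\begin{theorem}{(The dichotomy)}\label{main}\\
Assume (B), (J$^\pm$), (S$^\pm$) and (M). Let $\mu_t$ be any solution of \eqref{FP}, and let $t\in(0,T]$. If
\[
\sum_k\frac{4^ka_k^2}{\Psi(2^k)}<\infty,
\]
then $\mu_t$ almost surely has a density in $L^2(\RR^d)$. Otherwise $\mu_t$ is almost surely singular with respect to Lebesgue measure.
\end{theorem}

\begin{remark}
The exceptional null sets may depend on $t$. We make no claim about exceptional random times, and we do not compute the exact dimension of $\mu_t$.
\end{remark}

\section{The conditional law (III): Atoms in dimension one}
Let $d=1$. Let $L$ be a L\'evy process without Gaussian part, independent of $B$, whose L\'evy measure $\nu$ satisfies (J$^\pm$) with $\Psi(R)=R^\alpha$. Consider
\begin{equation}\label{sde}
dX(t)=b_t(X(t))dt+\sum_n\sigma_t^n(X(t))dB_n(t)+dL(t);\quad X(0)=x_0.
\end{equation}
The coefficients are progressively measurable for the filtration of $B$, so they may depend on $\mu_t$. We assume that $|b_t|,|\sigma_t|\le\Lambda$, that $b_t$ is $\Lambda$-Lipschitz, and that for some $\beta\in[1/2,1)$
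\begin{equation}\label{snow}
\Lambda^{-1}|x-y|^\beta\one_{|x-y|\le1/\Lambda}\le|\sigma_t(x)-\sigma_t(y)|\le\Lambda|x-y|^\beta.
\end{equation}
Let $X$ be a strong solution, that is, one adapted to the filtration of $(B,L)$. If the coefficients are functions of $x$ alone, a unique strong solution exists by the argument of Yamada \& Watanabe \cite{YW}, since $L$ cancels in the difference of two solutions.

\begin{theorem}{(The three Lebesgue types)}\label{tri}\\
Under these assumptions, let $\mu_t$ be the conditional law of $X(t)$ given $B$. For each $t\in(0,T]$, almost surely:
\begin{itemize}
\item[(i)] if $\alpha+2\beta>2$, then $\mu_t$ is absolutely continuous;
\item[(ii)] if $\alpha+2\beta=2$, then $\mu_t$ is singular and has no atoms;
\item[(iii)] if $\alpha+2\beta<2$, then $\mu_t$ is purely atomic.
\end{itemize}
\end{theorem}

\dproof
\emph{Step 1: Absolute continuity and singularity.}
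Condition (S$^+$) holds with $a_k=C2^{-\beta k}$. Decompose the increment of $\sigma_t$ over $[x,x+r_k]$ into dyadic blocks. For large $k$, \eqref{snow} gives
\[
\Lambda^{-1}r_k^\beta\le r_k\sum_{|j-k|\le N}\max_{[x,x+r_k]}|(\Delta_j\sigma_t)'|+C\big(2^{-\beta N}+2^{-(1-\beta)N}\big)r_k^\beta.
\]
Taking $N$ large we obtain (S$^-$), with a larger $\Lambda$. Since $q_k\asymp2^{(2-2\beta-\alpha)k}$, Theorem \ref{main} gives (i) and the singularity in (ii).

For the rest, write $X$ as a function of $(B,L)$ and replace $L$ by independent copies $L^1,L^2,\dots$. This gives solutions $X^1,X^2,\dots$ which, given $B$, are independent and have marginals $\mu_t$. Let $\cF_s$ be the filtration of $B$ and all the $L^i$. For $i\ge2$ put $Y=X^1-X^i$. The process $L^1-L^i$ is symmetric, with L\'evy measure $\tilde\nu(dz)=\nu(dz)+\nu(-dz)$.

\medskip
\noindent\emph{Step 2: No atoms when $\alpha+2\beta=2$.}
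We must show that $\pi:=P(Y_t=0)=\EE\sum_x\mu_t(\{x\})^2$ is zero. For $f\in C_c^\infty(\RR)$ and $r\le1$, put $f_r=f(\cdot/r)$. Let $\cG_sf_r$ be the drift in It\^o's formula for $f_r(Y_s)$. By \eqref{snow}, \eqref{tail} and the symmetry of $\tilde\nu$,
\[
|\cG_sf_r|\le C_f(1+r^{2\beta-2}+r^{-\alpha})\le C_fr^{-\alpha}.
\]
So $s\mapsto\EE f_r(Y_s)$ is Lipschitz with constant $C_fr^{-\alpha}$.

Apply (J$^-$) at $\xi=1/(r\sqrt A)$, where $A>3$, and use \eqref{tail} for the jumps with $|z|<3r$ or $|z|>Ar$. We get
\[
\Lambda^{-1}A^{-\alpha/2}r^{-\alpha}-\Lambda\le C(A^{-1}+A^{-\alpha})r^{-\alpha}+2\nu(3r\le|z|\le Ar).
\]
Thus, for a fixed large $A$ and all small $r$, we have $\tilde\nu(3r\le|z|\le Ar)\ge cr^{-\alpha}$.

Choose $f^0,f^1,f^2\in C_c^\infty(\RR)$ with values in $[0,1]$ as follows. The function $f^0$ is supported in $[-1,1]$, and $f^0(0)=1$. The function $f^1$ vanishes for $|y|\le3/2$ and equals $1$ for $2\le|y|\le A+1$. The function $f^2$ equals $1$ on the support of $f^1$, and $f^2(0)=0$. When $Y_s$ is outside the support of $f_r^1$, we have $\cG_sf_r^1=\int f_r^1(Y_s+z)\tilde\nu(dz)$. Hence in all cases
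\[
\cG_sf^1_r\ge r^{-\alpha}\big(cf_r^0(Y_s)-Cf_r^2(Y_s)\big).
\]
Integrate over $[t-\eps r^\alpha,t]$ and use the Lipschitz bound:
\[
\EE f_r^1(Y_t)\ge\eps\big(c\,\EE f_r^0(Y_t)-C\,\EE f_r^2(Y_t)-C\eps\big).
\]
As $r\to0$, we have $\EE f^j_r(Y_t)\to f^j(0)\pi$. So $c\pi\le C\eps$ for all $\eps>0$, and $\pi=0$.

\medskip
\noindent\emph{Step 3: Nearby copies meet when $\alpha+2\beta<2$.}
Now $\alpha<1$, so $L^1-L^i$ is the sum of its jumps. Since $|\sigma_s(x)-\sigma_s(y)|^2\le C|x-y|$, the approximation of $|\cdot|$ in \cite{YW} shows that It\^o's formula for $|Y|$ has no local time term. Thus $|Y|$ is a semimartingale with drift at most $\Lambda|Y|$, and its jumps are no larger in size than those of $L^1-L^i$. Its continuous martingale part has quadratic variation density $|\sigma_s(X^1(s))-\sigma_s(X^i(s))|^2$.

Put $\varkappa=1/(2-2\beta)$, so that $\alpha\varkappa<1$. Define the concave function
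\[
F(y)=c_F\int_0^y\exp(-2\Lambda^2\varkappa^2z^{1/\varkappa})dz,\qquad\text{normalised by }F(\infty)=1.
\]
It satisfies $\varkappa yF'+\frac12\Lambda^{-2}y^{2\beta}F''=0$ for $y>0$. Apply It\^o's formula to $F(y_s)$, where $y_s=|Y_s|(t-s)^{-\varkappa}$ and $s<t$. (To justify this at $y=0$, use $F(\eps+\cdot)$ and let $\eps\to0$, with Fatou's lemma for the nonpositive second order term.) Apart from the jumps, the drift is at most
\[
\frac1{t-s}\Big\{\varkappa y_sF'(y_s)+\tfrac12\Lambda^{-2}y_s^{2\beta}F''(y_s)\one_{0<|Y_s|\le1/\Lambda}\Big\}+\Lambda y_sF'(y_s).
\]
The braces vanish if $|Y_s|\le1/\Lambda$. Otherwise $1/(t-s)\le(\Lambda y_s)^{1/\varkappa}$. Since $F'$ decays faster than any power, the whole expression is bounded by a constant. By \eqref{tail}, the jumps contribute at most
\[
\int\min\big(1,c_F|z|(t-s)^{-\varkappa}\big)\tilde\nu(dz)\le C(t-s)^{-\alpha\varkappa}.
\]
Almost surely $Y$ does not jump at $t$, so $F(y_s)\to1$ on $\{Y_t\ne0\}$ as $s\uparrow t$. Fatou's lemma gives
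\begin{equation}\label{meet}
P(X^1(t)\ne X^i(t)\mid\cF_s)\le F\big(|X^1(s)-X^i(s)|(t-s)^{-\varkappa}\big)+C(t-s)^{1-\alpha\varkappa}.
\end{equation}

\noindent\emph{Step 4: All the mass is in atoms.}
Fix $s<t$ and $\eps>0$. Almost surely $X^1(s)$ lies in the support of $\mu_s$. So there is a first index $i\ge2$ with $|X^i(s)-X^1(s)|<\eps$, and this index is $\cF_s$-measurable. By \eqref{meet},
\[
P\big(X^1(t)\ne X^i(t)\text{ for all }i\ge2\big)\le F(\eps(t-s)^{-\varkappa})+C(t-s)^{1-\alpha\varkappa}.
\]
Let $\eps\to0$ and then $s\uparrow t$. We find that almost surely $X^1(t)=X^i(t)$ for some $i\ge2$. Given $B$ and $X^1(t)$, this event has probability zero unless $X^1(t)$ is an atom of $\mu_t$. Hence $X^1(t)$ is almost surely an atom of $\mu_t$, which proves (iii).
\fproof

\section{Examples}
In this section we assume (B) and (M), and also (J$^\pm$) unless stated otherwise. Every statement about $\mu_t$ holds for any solution and any fixed $t>0$, almost surely.

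\subsection{A single common Brownian motion}
As in \cite{AO1}, let the common noise be one Brownian motion. Take
\[
\sigma(t,x,\mu)=f(t,x,\mu)w(x)+h(t,x,\mu),\qquad w(x)=\sum_{k\ge1}w_k\cos(2^kx_1)e_1.
\]
Here $|w_k|\le C2^{-\theta_0k}$ with $\theta_0\in(0,1)$. The scalar $f$ and the vector $h$ are bounded and uniformly Lipschitz in $x$, with $\inf|f|>0$. Their dependence on $(t,\mu)$ need only be measurable. Freezing $f$ at $x$ in the convolution which defines $\Delta_k$, we get for $k\ge1$
\[
\Delta_k\sigma=fw_k\cos(2^kx_1)e_1+O(2^{-k}),\qquad\dv\Delta_k\sigma=-f2^kw_k\sin(2^kx_1)+O(1).
\]
So (S$^\pm$) hold with $a_k=C(|w_k|+2^{-k})$, where $w_0=0$, and Theorem \ref{main} gives:

\begin{theorem}
For this model $\mu_t$ has a density if $\sum_k4^kw_k^2/\Psi(2^k)<\infty$, and it is singular otherwise. For $\Psi(R)=R^\alpha$ the condition says that $w\in H^{1-\alpha/2}_{\rm loc}$.
\end{theorem}

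For instance, $w_k=2^{-(1-\alpha/2)k}k^{-\rho}$ gives a density exactly when $\rho>1/2$.

Singularity is not special to lacunary series. It is the typical behaviour.

\begin{theorem}
Let $\Psi(R)=R^\alpha$ and $\beta\in(0,1)$, and consider one common Brownian motion with coefficient $\sigma\in C_b^\beta(\RR^d;\RR^d)$. If $\beta>1-\alpha/2$, then $\mu_t$ has a density for every $\sigma$. If $\beta\le1-\alpha/2$, then for all $\sigma$ in an open dense subset of $C^\beta_b$, the measure $\mu_t$ is carried by a set of packing dimension less than $d$.
\end{theorem}

\dproof
Condition (S$^+$) holds with $a_k=C2^{-\beta k}$, so the first claim follows from Theorem \ref{ac}. Put $\rho=8\pi\sqrt d$, and let $\mathcal O$ be the set of $\sigma$ such that
\[
\inf_{k\ge1,\ j\in\mathbb Z^d}2^{-(1-\beta)k}|\dv\Delta_k\sigma(2^{-k}\rho j)|>0.
\]
The set $\mathcal O$ is open, and its members satisfy (S$^-$). By Theorem \ref{sing}(ii) it remains to show that $\mathcal O$ is dense. We perturb each scale and position separately, as in the genericity arguments of Jaffard \cite{J}.

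Let $\phi_0$ be a real Schwartz function with $\phi_0(0)=1$ and spectrum in $|\xi|\le1/8$. The function
\[
\phi_1(x)=\cos(x_1)\phi_0(x)\prod_{i=1}^d\frac{\sin(\pi x_i/\rho)}{\pi x_i/\rho}
\]
has spectrum in $3/4\le|\xi|\le5/4$, and $\phi_1(\rho j)=\one_{j=0}$. Put $\phi=\nabla\Delta^{-1}\phi_1$. Given $\sigma$, add to it
\[
\eps\sum_{k\ge1}2^{-\beta k}\sum_{j\in\mathbb Z^d}s_{k,j}\,\phi(2^kx-\rho j),
\]
where $s_{k,j}=\pm1$ is the sign of $\dv\Delta_k\sigma(2^{-k}\rho j)$, with either sign at a zero. The $k$-th term is exactly the $k$-th dyadic block of this perturbation. So the perturbation has $C_b^\beta$ norm at most $C\eps$, and after adding it the infimum above is at least $\eps$.
\fproof

\subsection{Homogeneous noise and the Kraichnan model}
Suppose that
\[
\sum_n\sigma^n(x)\sigma^n(y)^T=\int e^{i\xi\cdot(x-y)}\Sigma(d\xi),
\]
where $\Sigma$ is a nonnegative matrix measure with $\int(1+|\xi|)^{2\theta_0}\tr\Sigma(d\xi)<\infty$. Suppose also that $\xi\cdot\Sigma(d\xi)\xi\ge\wp|\xi|^2\tr\Sigma(d\xi)$ for some $\wp>0$. This last condition is automatic for $d=1$. For every $x$,
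\[
|\Delta_k\sigma(x)|^2=\int\chi_k^2\tr\Sigma(d\xi)=:a_k^2,\qquad|\dv\Delta_k\sigma(x)|^2=\int\chi_k^2\,\xi\cdot\Sigma(d\xi)\xi.
\]
So (S$^\pm$) hold. Since $1/2\le\sum_k\chi_k^2\le1$, Theorem \ref{main} gives:

\begin{theorem}
For such a noise, $\mu_t$ has a density if
\[
\int_{\RR^d}\frac{\xi\cdot\Sigma(d\xi)\xi}{1+\Psi(|\xi|)}<\infty,
\]
and it is singular otherwise.
\end{theorem}

The Kraichnan model with roughness $\beta\in(0,1)$ and compressibility $\wp\in[0,1]$ is given, for $d\ge2$, by $b=0$, $\nu=0$ and
\[
\Sigma(d\xi)=\Big\{\wp\frac{\xi\xi^T}{|\xi|^2}+\frac{1-\wp}{d-1}\Big(\mathrm{Id}-\frac{\xi\xi^T}{|\xi|^2}\Big)\Big\}\frac{d\xi}{(1+|\xi|^2)^{d/2+\beta}}.
\]
Then \eqref{FP} is the It\^o form of the stochastic continuity equation. For $\wp>0$, conditions (S$^\pm$) hold with $a_k=C2^{-\beta k}$. Condition (J$^+$) holds with $\Psi(R)=R^{2-2\beta}$, and then $q_k$ is constant. Theorem \ref{sing}(ii), which does not use (J$^-$), gives:

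\begin{theorem}
In the Kraichnan model with $\beta\in(0,1)$ and $\wp>0$, and for any initial law satisfying (M), the measure $\mu_t$ is carried by a set of packing dimension less than $d$.
\end{theorem}

For $\wp=0$ a Dirac mass becomes an $L^2$ density \cite{DGP}. So the divergence in (S$^-$) cannot be replaced by the full gradient.

\subsection{Purely atomic conditional laws}
Let $d=1$ and $\beta\in[1/2,1)$. The homogeneous noise with covariance $\exp(-|x-y|^{2\beta})$ satisfies \eqref{snow}. Take $b=0$ and let $L$ be symmetric $\alpha$-stable with $\alpha<2-2\beta$. Then $X-x_0$ is the sum of $L$ and an independent Brownian motion. Both $X(t)$ and $L(t)$ have smooth positive densities, and yet $\mu_t$ is purely atomic by Theorem \ref{tri}.

Finitely many Brownian motions suffice, by the construction of Assouad \cite{A}. Take for the $\sigma^n$ the real and imaginary parts of
\[
\sum_{k\ge0,\ k\equiv j\ (\mathrm{mod}\ N)}2^{-\beta k}\exp(i2^kx);\quad j=0,\dots,N-1.
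\]
If $1\le2^k|x-y|\le2$, the $k$-th term has an increment of at least $c|x-y|^\beta$. The other terms in its class contribute at most $C(2^{-\beta N}+2^{-(1-\beta)N})|x-y|^\beta$. So \eqref{snow} holds for large $N$.

\subsection{Controlled systems}
Let $\alpha_1>1$, let $\sigma$ satisfy (S$^\pm$), and let a control $v$ enter through a bounded measurable drift $b(t,x,\mu,v)$. For any measurable feedback $v=v(t,x,\mu)$, condition (B) holds with $\eta=0$. Thus the Lebesgue type of $\mu_t$ is the same for every feedback under which the system has a solution. If \eqref{series} holds, the conditional law has a density under all these controls. If it fails, the conditional law is singular under all of them, even from a smooth initial density. In that case dynamic programming has to be set up on a space of measures, as in Section 4 of \cite{AO1}, and the reduction to densities in Section 5.1 of \cite{AO1} is not available.

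\section{Summary}
\begin{itemize}
\item For H\"older continuous, uniformly compressible common noise and position independent jumps, under the assumptions of Section 2.2, one series decides whether the conditional law has an $L^2$ density or is purely singular.
\item If the amplitudes are geometric and the terms of the series are bounded below, the conditional law has less than full packing dimension. This includes the rough Kraichnan model with any positive compressibility.
\item For the one dimensional strong solutions of Section 6, the sign of $\alpha+2\beta-2$ decides whether the conditional law is absolutely continuous, singular continuous or purely atomic.
\end{itemize}

\section{Appendix: Kernel estimates}
Let $g_d(|z|)$ be the density on $\RR^d$ with Fourier transform $\exp(-|\xi|^\tau)$. We use two known facts: $g_d(\rho)\asymp(1+\rho)^{-d-\tau}$, see \cite{BG}, and $\nabla g_d(|z|)=-2\pi z\,g_{d+2}(|z|)$, see \cite{BJ}. Iterating the second and using the first, we get
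\[
|\nabla^jg_d(|z|)|\le C_j(1+|z|)^{-d-\tau-j}.
\]
Convolution with a Gaussian density preserves upper and lower bounds by powers of $1+|z|$. This proves \eqref{K1}.

The first bound in \eqref{K2} follows from $1+|x|\le(1+|x+z|)(1+|z|)$. For the second, if $|x|\le r'$ then $K_r*K_{r'}(x)\le\|K_{r'}\|_\infty\le CK_{r'}(x)$. If $|x|>r'$, then in the convolution one of the two arguments has length at least $|x|/2$. So $K_r*K_{r'}(x)\le C(r')^\tau|x|^{-d-\tau}\le CK_{r'}(x)$.

Finally, define $K_{r,r'}$ by its Fourier transform $\exp\{-((r')^2-r^2)|\xi|^2-((r')^\tau-r^\tau)|\xi|^\tau\}$. It is the convolution of a Gaussian and a $\tau$-stable density, so it is bounded below by a multiple of $K$.

\end{document}
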